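# A Short Existence Proof for the Efficient Frontier of Utility and Conditional VaR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Zheng's existence and duality theorem for the parametric utility-CVaR problem in a Black-Scholes market, where the proportion of wealth in the stock is confined to a closed convex set containing 0. As in the original theorem, the underlying utility is smooth, strictly concave, unbounded, finite at zero and satisfies the Inada conditions, and the dual value function is finite. A saddle point of a bilinear form gives the optimal terminal wealth and the dual solution together. A parallelogram identity then shows that the approximating portfolios converge. No hedging theorem is used, and the growth condition of the original statement is not needed.

**Key words.** utility maximization, conditional VaR, portfolio constraint, duality, saddle point, excess growth.

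**AMS subject classifications.** 90C46, 91G10

## 1 Introduction

Existence proofs in continuous-time utility maximization usually have two parts. One first finds the best terminal wealth among all random variables that meet a budget constraint, and then shows that an admissible portfolio produces it. Under portfolio constraints the second part is the deeper one. It is normally obtained from the constrained hedging theorem of Cvitanic and Karatzas (1993) or the optional decomposition of Föllmer and Kramkov (1997).

Zheng (2009) studies the tradeoff between expected utility and the conditional VaR (CVaR) of the utility loss, which leads to a utility function with a kink. His main result, Theorem 1, asserts that an optimal strategy exists and expresses its terminal wealth through the dual solution. The proof, modelled on Cvitanic (2000), applies the Komlós theorem to get lower semicontinuity of the dual value function, applies it again to get a dual minimizer, differentiates the dual objective under a growth condition, and finally invokes the constrained hedging theorem.

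Later work treats related nonsmooth problems. Westray and Zheng (2010) simplify the convex analysis for polyhedral cone constraints by means of Fenchel duality, and recover the portfolio by optional decomposition. Larsen and Žitković (2013) constrain the number of shares and use a closedness theorem for constrained stochastic integrals. Bian, Miao and Zheng (2010) solve the HJB equation for cone constraints and utilities of at most power growth.

We prove Zheng's theorem directly, from two observations. First, if the unknown is the utility of terminal wealth instead of the wealth, then the objective is a minimum of continuous affine functionals on a weakly compact subset of $L^1$. A single saddle point therefore supplies both the primal and the dual candidate. Second, the average of two portfolios outperforms the geometric mean of their wealths by a factor that measures the distance between them. Portfolios that approximate the primal candidate must then form a Cauchy sequence, and their limit is optimal. This short argument replaces the hedging theorem. We need no auxiliary markets, martingale representation, semimartingale topology, Komlós theorem or regularity of the dual value function. The outside tools are basic Itô calculus, the standard weak compactness criteria and the minimax theorem for bilinear forms.

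Several ingredients are borrowed. That a finite dual value gives uniform integrability of utilities is due to Kramkov and Schachermayer (2003). Zheng (2009) differentiates by monotone convergence on the dual side, and we do the same on the primal side. The identity for averaged portfolios is a case of the excess growth formula of Fernholz and Shay (1982). The principle that wealth processes converge when their terminal values approach a maximal claim goes back to Delbaen and Schachermayer (1994). Its use for utility maximization by Kardaras (2013), in general semimartingale markets and the Emery topology, is the closest precedent for our Lemma 3.

Section 2 states the problem and the assumptions. Section 3 proves the theorem.

## 2 Model

Let $W$ be a Brownian motion with respect to a filtration on $(\Omega,\mathcal F,P)$ that satisfies the usual conditions, for example its own augmented filtration. Fix a horizon $T$, constants $\alpha$ and $\sigma\neq0$, an initial wealth $x>0$, and a closed convex set $K\subset\mathbb R$ with $0\in K$. An investor who keeps the proportion $\pi$ of wealth in the stock and has cumulative consumption $\kappa$ has discounted wealth $X=X^{x,\pi,\kappa}$ given by

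$$dX(t)=\pi(t)X(t)\big(\alpha\,dt+\sigma\,dW(t)\big)-d\kappa(t),\qquad X(0)=x. \tag{1}$$

We write $(\pi,\kappa)\in\mathcal A(x)$ if $\pi$ is progressively measurable and $K$-valued, $\kappa$ is adapted, finite, nondecreasing and RCLL with $\kappa(0)=0$, and $X\geq0$. The integrals in (1) must exist, that is, $\|\pi X\|<\infty$ a.s., where $\|\phi\|^2=\int_0^T\phi(t)^2dt$ is computed path by path.

The utility $g:[0,\infty)\to\mathbb R$ is continuous, strictly increasing, strictly concave and continuously differentiable on $(0,\infty)$, with

$$g(\infty)=\infty,\qquad g'(0)=\infty,\qquad g'(\infty)=0. \tag{2}$$

Put $c=g(x)$. By the formula of Rockafellar and Uryasev (2000), the CVaR at level $\beta\in(0,1)$ of the loss $c-g(X(T))$ is the minimum over $y$ of $y+\delta E(c-g(X(T))-y)^+$, where $\delta=(1-\beta)^{-1}$. Maximizing expected utility less $\lambda\geq0$ times CVaR thus reduces to a scalar maximization over $y$ of the value of

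$$\sup_{(\pi,\kappa)\in\mathcal A(x)}E\big[G(X^{x,\pi,\kappa}(T))\big],\qquad G(w)=g(w)-\lambda y-\lambda\delta\big(c-g(w)-y\big)^+. \tag{3}$$

From now on $y\in\mathbb R$ is fixed.

Let $\tilde G(v)=\sup_{w\geq0}[G(w)-vw]$ for $v\ge0$. Note that $\tilde G\geq G(0)$ and $\tilde G(0)=\infty$. Let $\mathcal H$ be the set of integrable $H\geq0$ such that $E[HX^{x,\pi,\kappa}(T)]\leq x$ for all $(\pi,\kappa)\in\mathcal A(x)$. The dual problem is

$$\inf_{z\geq0,\ H\in\mathcal H}\big(E[\tilde G(zH)]+xz\big), \tag{4}$$

and, as in Zheng (2009), we assume

$$\inf_{H\in\mathcal H}E[\tilde G(zH)]<\infty\quad\text{for every }z>0. \tag{5}$$

Finally, let $I$ be the inverse of $g'$, let $b=1+\lambda\delta$, and define $w^*\geq0$ by $g(w^*)=\max\{c-y,g(0)\}$. For $v>0$ set

$$h(v)=\begin{cases}I(v), & v<g'(w^*),\\ w^*, & g'(w^*)\leq v\leq b\,g'(w^*),\\ I(v/b), & v>b\,g'(w^*).\end{cases} \tag{6}$$

If $w^*=0$ only the first line occurs, so $h>0$ in all cases.

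## 3 Existence of Optimal Solutions

We begin by writing the kink of $G$ as a minimum. Put $f=g-c+y$ and $a=c-y-\lambda y$. Then $f$ is an increasing concave homeomorphism of $[0,\infty)$ onto $[f(0),\infty)$, and

$$G(w)=a+\min_{1\leq q\leq b}qf(w). \tag{7}$$

Call $q\in[1,b]$ *active* at $w$ if it attains this minimum. For $w>0$ this means $q=1$ if $w>w^*$, any $q$ if $w=w^*$, and $q=b$ if $w<w^*$. So the three lines of (6) say that, for $v,w>0$,

$$w=h(v)\iff v=qg'(w)\text{ for some }q\text{ active at }w. \tag{8}$$

For such $v,w,q$ and any $w'\neq w$ in $[0,\infty)$, (7) and strict concavity give $G(w')-G(w)\leq q(g(w')-g(w))<v(w'-w)$. Hence, for $v>0$ and $w\geq0$,

$$G(w)\leq\tilde G(v)+vw,\quad\text{with equality if and only if }w=h(v). \tag{9}$$

The inequality also holds for $v=0$.

Let $\Pi$ be the convex set of progressively measurable $K$-valued processes $\pi$ with $\|\pi\|<\infty$ a.s. For $\pi\in\Pi$ the pair $(\pi,0)$ is admissible, and the unique solution of (1) is

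$$X^\pi(t)=x\exp\Big(\int_0^t\big(\alpha\pi-\tfrac12\sigma^2\pi^2\big)ds+\int_0^t\sigma\pi\,dW\Big). \tag{10}$$

**Lemma 1**

*(a) The set $\{X^\pi(T):\pi\in\Pi\}$ is convex.*

*(b) If $H\geq0$ and $E[HX^\pi(T)]\leq x$ for all $\pi\in\Pi$, then $H\in\mathcal H$.*

*(c) For $\pi,\rho\in\Pi$,*

$$X^{(\pi+\rho)/2}(T)=\sqrt{X^\pi(T)X^\rho(T)}\;\exp\Big(\frac{\sigma^2}{8}\|\pi-\rho\|^2\Big). \tag{11}$$

**Proof.** (a) For $0\le s\le1$ the process $X=sX^\pi+(1-s)X^\rho$ solves (1) with $\kappa=0$ and proportion $(sX^\pi\pi+(1-s)X^\rho\rho)/X$. This proportion lies between $\pi$ and $\rho$, so it belongs to $\Pi$.

(b) The choice $\pi=0$ shows that $H$ is integrable. Let $X$ be the wealth of $(\pi,\kappa)\in\mathcal A(x)$ and let $\epsilon>0$. The process $\rho=\pi X/(X+\epsilon)$ lies between $0$ and $\pi$ and satisfies $\|\rho\|\leq\|\pi X\|/\epsilon$, so $\rho\in\Pi$. Itô's formula gives $d\big((X+\epsilon)/X^\rho\big)=-d\kappa/X^\rho$, whence $X(T)\leq(1+\epsilon/x)X^\rho(T)$. Thus $E[HX(T)]\leq x+\epsilon$ for every $\epsilon>0$.

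(c) In the exponent of (10) only the term $-\frac12\sigma^2\pi^2$ is not linear in $\pi$, and $\frac12(\pi^2+\rho^2)-\big(\frac{\pi+\rho}2\big)^2=\frac14(\pi-\rho)^2$. $\square$

Let $\mathcal C$ be the closure in probability of the set of random variables $\xi$ such that $0\leq\xi\leq X^\pi(T)$ for some $\pi\in\Pi$. It is convex by Lemma 1(a). It is also solid: if $0\leq\eta\leq\xi\in\mathcal C$ then $\eta\in\mathcal C$, because $\xi_n\to\xi$ implies $\min(\eta,\xi_n)\to\eta$. By Fatou's lemma, $E[H\xi]\leq x$ for all $\xi\in\mathcal C$ and $H\in\mathcal H$.

The next proof uses three classical facts.

- A convex, norm closed, uniformly integrable subset of $L^1$ is weakly compact (Dunford-Pettis and Mazur).
- The set $Q=\{q\in L^\infty:1\leq q\leq b\}$ is weak\* compact (Banach-Alaoglu).
- A real function on the product of two nonempty compact convex subsets of locally convex spaces has a saddle point if it is affine and continuous in each variable separately (the minimax theorem, see Sion (1958)).

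**Lemma 2** *Assume (2) and (5). There exist $\hat\xi\in\mathcal C$, $\hat z>0$ and $\hat H\in\mathcal H$ such that $\hat H>0$ and $\hat\xi=h(\hat z\hat H)$ a.s., and $E[\hat H\hat\xi]=x$.*

**Proof.** Consider the set of utilities $D=\{f(\xi):\xi\in\mathcal C\}$. It is convex, because $\mathcal C$ is convex and solid and

$$0\le f^{-1}\big(sf(\xi)+(1-s)f(\eta)\big)\leq s\xi+(1-s)\eta,\qquad 0\le s\le 1.$$

Given $z>0$, use (5) to choose $H\in\mathcal H$ with $\tilde G(zH)$ integrable. By (7) we have $|f|\leq|f(0)|+(G-a)^+$. So (9) gives, for every $\xi\in\mathcal C$ and every event $A$,

$$E\big[|f(\xi)|1_A\big]\leq E\big[\big(|f(0)|+|\tilde G(zH)-a|\big)1_A\big]+zx.$$

As $z$ can be arbitrarily small, $D$ is uniformly integrable. It is closed in $L^1$, since $f^{-1}$ is continuous and $\mathcal C$ is closed in probability. Hence $D$ is weakly compact.

The bilinear form $(F,q)\mapsto E[qF]$ therefore has a saddle point $(f(\hat\xi),\hat q)$ on $D\times Q$:

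$$E[\hat qf(\xi)]\leq E[\hat qf(\hat\xi)]\leq E[qf(\hat\xi)]\qquad\text{for all }\xi\in\mathcal C,\ q\in Q. \tag{12}$$

The right inequality, with $q=b$ on $\{f(\hat\xi)<0\}$ and $q=1$ elsewhere, shows that $\hat q$ is active at $\hat\xi$ a.s.

Now let $\eta=X^\pi(T)$ with $\pi\in\Pi$. By the left inequality the quotients

$$\hat q\,\frac{f(\hat\xi+s(\eta-\hat\xi))-f(\hat\xi)}{s},\qquad 0<s\leq1,$$

have nonpositive expectation. They are integrable and, by concavity, increase as $s\downarrow0$. Monotone convergence yields

$$E[Y(\eta-\hat\xi)]\leq0,\qquad\text{where }Y=\hat q\,g'(\hat\xi). \tag{13}$$

On $\{\hat\xi=0\}$ the integrand is $+\infty$, because $\eta>0$ and $g'(0)=\infty$. So $\hat\xi>0$ a.s., and (8) gives $\hat\xi=h(Y)$.

By concavity $0<Y\hat\xi\leq b(f(\hat\xi)-f(0))\in L^1$, so we may define

$$\hat z=E[Y\hat\xi]/x\in(0,\infty),\qquad \hat H=Y/\hat z.$$

Then (13) reads $E[\hat HX^\pi(T)]\leq E[\hat H\hat\xi]=x$ for all $\pi\in\Pi$, and $\hat H\in\mathcal H$ by Lemma 1(b). $\square$

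It remains to attain $\hat\xi$ by trading. Here (11) plays the part of the parallelogram law in the projection theorem for Hilbert spaces.

**Lemma 3** *Let $\xi\in\mathcal C$ and $H\in\mathcal H$ satisfy $H\xi>0$ a.s. and $E[H\xi]=x$. Then $\xi=X^{\hat\pi}(T)$ a.s. for some $\hat\pi\in\Pi$.*

**Proof.** Choose $\pi_n\in\Pi$ and $0\leq\xi_n\leq X^{\pi_n}(T)$ with $\xi_n\to\xi$ a.s. Put $Z_{mn}=H\sqrt{\xi_m\xi_n}$. Since $(\pi_m+\pi_n)/2\in\Pi$, the identity (11) and the inequality $1+u\le e^u$ give

$$E[Z_{mn}]+\frac{\sigma^2}{8}E\big[Z_{mn}\|\pi_m-\pi_n\|^2\big]\leq E\big[HX^{(\pi_m+\pi_n)/2}(T)\big]\leq x.$$

As $m,n\to\infty$ we have $Z_{mn}\to H\xi$ a.s., so $\liminf E[Z_{mn}]\geq x$ by Fatou's lemma. Hence $E[Z_{mn}\|\pi_m-\pi_n\|^2]\to0$. Because $H\xi>0$, it follows that $\|\pi_m-\pi_n\|\to0$ in probability.

By the Borel-Cantelli lemma we may pass to a subsequence with $\sum_n\|\pi_{n+1}-\pi_n\|<\infty$ a.s. Then, almost surely, $\pi_n$ converges both in $L^2[0,T]$ and for almost every $t$. Let $\hat\pi$ be the pointwise limit where it exists and is finite, and $0$ elsewhere. This process is progressively measurable, and it is $K$-valued since $K$ is closed and contains $0$. Thus $\hat\pi\in\Pi$ and $\|\pi_n-\hat\pi\|\to0$ a.s.

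Recall that $\|\phi_n\|\to0$ in probability implies $\int_0^T\phi_n\,dW\to0$ in probability for progressively measurable $\phi_n$ (Karatzas and Shreve (1991), Section 3.2). By (10), $X^{\pi_n}(T)\to X^{\hat\pi}(T)$ in probability, so $X^{\hat\pi}(T)\geq\xi$. Equality holds a.s. because $H>0$ and $E[HX^{\hat\pi}(T)]\leq x=E[H\xi]$. $\square$

Combining the last two lemmas gives Theorem 1 of Zheng (2009), together with the existence of the dual solution that appears in it.

**Theorem 1** *In the model of Section 2, assume (2) and (5) and let $x>0$. Then (3) has an optimal strategy of the form $(\hat\pi,0)$ with $\hat\pi\in\Pi$, the dual problem (4) has an optimal solution, and the two optimal values are finite and equal. Moreover, every optimal strategy $(\pi,\kappa)$ for (3) and every optimal solution $(z,H)$ of (4) satisfy $z>0$, $H>0$ a.s., and*

$$X^{x,\pi,\kappa}(T)=h(zH)\quad a.s.$$

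**Proof.** For any admissible wealth process $X$, any $z\geq0$ and any $H\in\mathcal H$, (9) gives

$$E[G(X(T))]\leq E\big[\tilde G(zH)+zHX(T)\big]\leq E[\tilde G(zH)]+xz. \tag{14}$$

Take $(\hat\xi,\hat z,\hat H)$ from Lemma 2. Since $\hat H\hat\xi>0$, Lemma 3 provides $\hat\pi\in\Pi$ with $X^{\hat\pi}(T)=\hat\xi=h(\hat z\hat H)$. For $X^{\hat\pi}$ and $(\hat z,\hat H)$ both inequalities in (14) are equalities. Hence $(\hat\pi,0)$ and $(\hat z,\hat H)$ are optimal and the two values agree. The common value is finite by (5) and $G\ge G(0)$.

Now take any optimal $(\pi,\kappa)$ and any optimal $(z,H)$. Then (14) holds with equality throughout and all its terms are finite. Since $\tilde G$ is bounded below and $\tilde G(0)=\infty$, we have $zH>0$ a.s. The equality case of (9) gives $X^{x,\pi,\kappa}(T)=h(zH)$ a.s. $\square$

**Remark.** Condition (8) of Zheng (2009) also requires $g'(\theta w)\leq\gamma g'(w)$ for some $\theta\in(0,1)$, $\gamma>1$ and all $w>0$, and the proof there uses the bound $I(\theta v)\leq\gamma I(v)$. The first bound does not imply the second. For example, $g'(w)=1/\ln(1+\sqrt w)$ satisfies $g'(w/4)\leq2g'(w)$, whereas $I(v)=(e^{1/v}-1)^2$ and $I(\theta v)/I(v)\to\infty$ as $v\downarrow0$. The proof above uses neither bound, so it covers the original statement under either one.
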